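# A SHORT PROOF OF THE LARGE-UPDATE AND SMALL-UPDATE ITERATION BOUNDS FOR THE AMINI–HASELI KERNEL FUNCTION

Claude

*Autonomous unpublished manuscript*

## Abstract

Amini and Haseli introduced a kernel function with a parameter $q\ge1$ for primal-dual interior-point methods in linear optimization. They obtained the iteration bound $O(\sqrt n\log n\log(n/\epsilon))$ for large updates with $q$ of order $\log n$, and $O(q\sqrt{qn}\log(n/\epsilon))$ for small updates. Their proof depends on the general theory of eligible kernel functions. We give a short, self-contained proof of both bounds for the same algorithm, with the same centred starting point and default step size, and with a threshold $\tau\ge1$. A tangent line to the derivative of the kernel function controls the inner iterations, and a triangle inequality controls the updates. We also recover their explicit bound with a smaller constant, after restoring a term that is missing from it.

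## 1. Introduction

Consider the linear optimization problem and its dual,

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},\tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ has rank $m$. By a *kernel function* we mean a twice continuously differentiable $\psi:(0,\infty)\to\mathbb R$ with $\psi(1)=\psi'(1)=0$ and $\psi''>0$ that tends to infinity at $0$ and at $\infty$. Its *barrier function* $\Psi(v)=\sum_{i=1}^n\psi(v_i)$ supplies an interior-point method with both a search direction and a measure of proximity to the central path.

Peng, Roos and Terlaky [6] obtained the large-update bound $O(\sqrt n\log n\log(n/\epsilon))$ with self-regular functions. Bai, El Ghami and Roos [3] then developed a general analysis for the class of eligible kernel functions. Amini and Haseli [1] applied that analysis to

$$\psi(t)=\frac{t^2-1}{2}+\frac{\exp(q(1/t-1))-1}{q},\qquad q\ge1,\tag{1.2}$$

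and obtained the two bounds quoted in the abstract. Other kernel functions with large-update bounds of the same order have appeared since; see, for example, [4, 5].

Much of the work behind [1] lies in the results that it takes from [3]. We prove the bounds without invoking any of them, and only three of the simplest properties of $\psi$ are needed in place of the eligibility conditions. Table 1 compares the two proofs.

TABLE 1. The four parts of the analysis.

| Task | In [1], through [3] | In this paper |
|---|---|---|
| Decrease of $\Psi$ in one step | A differential inequality, its integration, estimates of the largest admissible step, and an auxiliary lemma on convex functions | One tangent line and Taylor's formula (Lemma 3.1) |
| Growth of $\Psi$ in an update | An extremal problem on a level set, and bounds for the inverse of $\psi$ | A triangle inequality (Lemma 3.2) |
| Lower bound for $\Vert\nabla\Psi\Vert$ | A second extremal problem | The inequality $\psi''\ge1$ |
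| Counting the iterations | A lemma on nonlinear recurrences | A telescoping sum |

The default step size and the conclusion of Lemma 3.1 come from [3], and the use of exponential convexity comes from [6]. The shortcut in the third row is standard and already occurs for self-regular functions [6]. Elementary update estimates suited to large updates are also known [2]. The bounds for $\psi(\beta)$ and $1/\rho$ in Section 4 are those used in [1]. Bounding curvature by the size of the gradient is also the idea behind generalized smoothness [8]. Our contributions are the tangent-line proof of Lemma 3.1 and the inequality of Lemma 3.2, which serves both kinds of update at once. We know of no earlier source for either.

Section 2 describes the algorithm and Section 3 proves the two lemmas. The iteration bounds are derived in Section 4, and Section 5 compares the explicit bound with that of [1].

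## 2. The primal-dual algorithm

Products, quotients and square roots of vectors are taken componentwise, $e$ is the all-one vector, and $\|\cdot\|$ is the Euclidean norm. As in [1], we assume that $x=s=e$ is feasible for (1.1), with a suitable $y$. The self-dual embedding is the usual way to arrange this [7].

For a strictly feasible triple $(x,y,s)$ and $\mu>0$, put $v=\sqrt{xs/\mu}$. The search direction is the unique solution of

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=-\mu v\nabla\Psi(v).\tag{2.1}$$

We write

$$\sigma=\|\nabla\Psi(v)\|,\qquad d_x=\frac{v\Delta x}{x},\qquad d_s=\frac{v\Delta s}{s}.$$

Since $d_x^Td_s=\Delta x^T\Delta s/\mu=0$, we have

$$d_x+d_s=-\nabla\Psi(v),\qquad \|d_x\|^2+\|d_s\|^2=\sigma^2.\tag{2.2}$$

A step of size $\alpha$ leads to $x_+=x(v+\alpha d_x)/v$ and $s_+=s(v+\alpha d_s)/v$. It is strictly feasible exactly when $v+\alpha d_x$ and $v+\alpha d_s$ are positive, and then

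$$v_+=\sqrt{(v+\alpha d_x)(v+\alpha d_s)}.\tag{2.3}$$

The derivative $\psi'$ increases from $-\infty$ to $0$ on $(0,1]$, so we may define $\rho\in(0,1]$ and the *default step size* $\tilde\alpha$ by

$$\psi'(\rho)=-2\sigma,\qquad \tilde\alpha=1/\psi''(\rho).\tag{2.4}$$

In the notation of [1, 3], $\sigma=2\delta$ and $\tilde\alpha=1/\psi''(\rho(2\delta))$. The algorithm is given in Figure 1. Its iteration count is the total number of passes through the inner loop.

```
Input: threshold τ, accuracy ε, update parameter θ
x := e;  s := e;  μ := 1
while nμ ≥ ε do
    μ := (1 − θ)μ;  v := √(xs/μ)
    while Ψ(v) > τ do
        solve (2.1) and let α be the default step size (2.4)
        (x, y, s) := (x, y, s) + α(Δx, Δy, Δs);  v := √(xs/μ)
```

FIGURE 1. The primal-dual algorithm.

## 3. Two lemmas for a class of kernel functions

In this section $\psi$ is any kernel function with the following three properties:

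$$\psi''\ge1,\qquad \psi''\text{ is decreasing},\qquad \psi(\sqrt{t_1t_2})\le\tfrac12\bigl(\psi(t_1)+\psi(t_2)\bigr)\quad(t_1,t_2>0).\tag{3.1}$$

The function (1.2) has all three. With $w(t)=t^{-2}\exp(q(1/t-1))$, its derivatives are

$$\psi'(t)=t-w(t),\qquad \psi''(t)=1+\Bigl(\frac q{t^2}+\frac2t\Bigr)w(t),\tag{3.2}$$

which shows the first two. The third holds because $\psi(\exp u)$ is convex in $u$: up to an additive constant, it is a positive combination of the convex functions $\exp(2u)$ and $\exp(q\exp(-u))$.

We measure progress by

$$\Phi(v)=\sqrt{2\Psi(v)}.$$

From $\psi''\ge1$ we get $0=\psi(1)\ge\psi(t)+\psi'(t)(1-t)+\frac12(1-t)^2\ge\psi(t)-\frac12\psi'(t)^2$. Summing over the coordinates gives

$$\Phi(v)\le\sigma.\tag{3.3}$$

**LEMMA 3.1.** *A step of size $0<\alpha\le\tilde\alpha$ is strictly feasible, and $\Psi(v_+)\le\Psi(v)-\alpha\sigma^2/4$.*

PROOF. The concave function $\psi'$ lies below its tangent at $\rho$. Hence, for every $i$,

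$$-\sigma\le\psi'(v_i)\le-2\sigma+(v_i-\rho)/\tilde\alpha,\qquad\text{that is,}\qquad v_i-\tilde\alpha\sigma\ge\rho.$$

Let $d$ be $d_x$ or $d_s$. Since $\|d\|\le\sigma$, the segment from $v$ to $v+\alpha d$ lies in $[\rho,\infty)^n$, so the step is strictly feasible. On $[\rho,\infty)$ we have $\psi''\le1/\alpha$, and Taylor's formula gives

$$\Psi(v+\alpha d)\le\Psi(v)+\alpha\nabla\Psi(v)^Td+\tfrac12\alpha\|d\|^2.$$

By (2.3) and (3.1), $\Psi(v_+)$ is at most the mean of $\Psi(v+\alpha d_x)$ and $\Psi(v+\alpha d_s)$. By (2.2), that mean is at most $\Psi(v)-\frac12\alpha\sigma^2+\frac14\alpha\sigma^2$. ∎

**LEMMA 3.2.** *Let $\phi=\sqrt{2\psi}$. For $\beta\ge1$ and $v>0$,*

$$\Phi(\beta v)\le\beta\,\Phi(v)+\sqrt n\,\phi(\beta).$$

PROOF. By the triangle inequality in $\mathbb R^n$, it suffices to prove $\phi(\beta t)\le\beta\phi(t)+\phi(\beta)$ for $t>0$. If $t<1$, then $\beta t\in[t,\beta]$, and the convexity of $\psi$ gives $\phi(\beta t)\le\max\{\phi(t),\phi(\beta)\}$.

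For the other case, Taylor's formula gives

$$\phi(t)=|t-1|\,h(t),\qquad h(t)=\Bigl(2\int_0^1(1-u)\,\psi''\bigl(1+u(t-1)\bigr)\,du\Bigr)^{1/2},\tag{3.4}$$

and $h$ is decreasing because $\psi''$ is. If $t\ge1$, then $\beta t\ge\max\{t,\beta\}$, and so

$$\phi(\beta t)=\beta(t-1)h(\beta t)+(\beta-1)h(\beta t)\le\beta\phi(t)+\phi(\beta).\qquad∎$$

## 4. Iteration bounds

From now on $\psi$ is the function (1.2).

**THEOREM 4.1.** *Let $q\ge1$, $\tau\ge1$, $0<\theta<1$ and $0<\epsilon<n$. Put $\omega=\min\{\sqrt\theta,\ \theta\sqrt{q+3}\}$ and*

$$R=\frac{\sqrt{2\tau}+\omega\sqrt n}{\sqrt{1-\theta}},\qquad D=\frac{\theta\sqrt{2\tau}+\omega\sqrt n}{\sqrt{1-\theta}},\qquad L=q+\log(1+2R).$$

*The algorithm of Figure 1 keeps its iterates strictly feasible and stops after at most*

$$\frac{24L^2D}{q}\Bigl\lceil\frac1\theta\log\frac n\epsilon\Bigr\rceil\tag{4.1}$$

*inner iterations in total.*

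PROOF. We show that an update raises $\Phi$ by at most $D$, while an inner iteration lowers it by at least $q/(24L^2)$.

**Step 1. An update of $\mu$.** An update multiplies $v$ by $\beta=(1-\theta)^{-1/2}$. Note that $\beta^2-1=\theta\beta^2$ and $\beta-1\le\theta\beta$. We have $\phi(\beta)^2\le\beta^2-1$ by (1.2), and $\phi(\beta)\le(\beta-1)h(1)=(\beta-1)\sqrt{q+3}$ by (3.4). Thus $\phi(\beta)\le\omega\beta$. Just before an update $\Phi(v)\le\sqrt{2\tau}$, so Lemma 3.2 gives

$$\Phi(\beta v)\le R,\qquad \Phi(\beta v)-\Phi(v)\le D.$$

**Step 2. An inner iteration.** Write $\Phi=\Phi(v)$. An inner iteration starts with $\Phi>\sqrt{2\tau}\ge\sqrt2$. It also starts with $\Phi\le R$, by Step 1 and Lemma 3.1. Put $\lambda=\sigma/\Phi$, so that $\lambda\ge1$ by (3.3). From (2.4) and (3.2),

$$\exp(q(1/\rho-1))\le w(\rho)=\rho+2\sigma\le1+2\sigma\le\lambda(1+2R).$$

Take logarithms. Since $L\ge2$,

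$$q/\rho\le L+\log\lambda\le L(1+\log\sqrt\lambda)\le L\sqrt\lambda=:M.$$

Now $M\ge\max\{2,q\}$ and $\sigma>\sqrt2$, so (3.2) gives

$$q\,\psi''(\rho)\le q+(M^2+2M)(1+2\sigma)\le M^2\bigl(\tfrac52+4\sigma\bigr)\le6\sigma M^2=\frac{6L^2\sigma^2}{\Phi}.$$

In other words, $\tilde\alpha\sigma^2\ge q\Phi/(6L^2)$. With $\Phi_+=\Phi(v_+)$, Lemma 3.1 yields

$$\Phi-\Phi_+\ge\frac{\Phi^2-\Phi_+^2}{2\Phi}\ge\frac{\tilde\alpha\sigma^2}{4\Phi}\ge\frac q{24L^2}.$$

**Step 3. The count.** Since $1-\theta<\exp(-\theta)$, there are at most $N=\lceil\theta^{-1}\log(n/\epsilon)\rceil$ updates. The function $\Phi$ starts at $0$ and is never negative. Its total decrease is therefore at most its total increase, which is at most $ND$. By Step 2 there are at most $24L^2ND/q$ inner iterations. ∎

**COROLLARY 4.2.** *Let $n\ge2$, $q\ge1$, $\tau\ge1$ and $0<\epsilon\le n/2$, and let $\theta$ be bounded away from $1$.*

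(a) *(Large updates.) If $\tau=O(n)$, $\theta=\Theta(1)$ and $q=\Theta(\log n)$, the number of iterations is $O(\sqrt n\log n\log(n/\epsilon))$.*

(b) *(Small updates.) If $\tau=O(1)$ and $\theta=\Theta(1/\sqrt n)$, the number of iterations is $O(q\sqrt{qn}\log(n/\epsilon))$. For constant $q$ this is $O(\sqrt n\log(n/\epsilon))$.*

PROOF. In (a) we have $D\le R=O(\sqrt n)$, so $L^2/q=O(\log n)$. In (b) we have $D\le R=O(\sqrt q)$, so $L^2/q=O(q)$. Substitute these in (4.1). ∎

For large updates, [1] assumes $\tau\ge3$ and takes $q=\log\bigl(1+\sqrt{(\tau+\sqrt{2n\tau})/(1-\theta)}\bigr)$. This value is at least $1$ and of order $\log n$, so (a) covers it.

## 5. Concluding remarks

The proof is complete. The following remarks relate it to the explicit estimate in [1] and to other step sizes.

**The explicit bound.** Let $\tau\ge3$, as in [1], and put

$$U=\frac{\tau+\sqrt{2n\tau}+\theta n/2}{1-\theta},\qquad L_0=q+\log(1+\sqrt U).$$

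Then $L_0>2$, and $\omega\le\sqrt\theta$ gives $D\le R\le\sqrt{2U}$. Hence $L\le L_0+\log(2\sqrt2)\le1.52L_0$, and (4.1) is at most

$$79\,q\bigl(1+q^{-1}\log(1+\sqrt U)\bigr)^2\sqrt U\,\Bigl\lceil\frac1\theta\log\frac n\epsilon\Bigr\rceil.$$

This is the bound (4.10) of [1], with $79$ in place of $96$, with the number of updates rounded up, and with the term $\theta n/2$ restored. That term is lost in the computation of (4.9) in [1]. Its loss does not affect the two asymptotic conclusions.

The term cannot be omitted, however. The tangent at $\rho$, evaluated at $t=1$, gives $0\le-2\sigma+(1-\rho)/\tilde\alpha$, so $\tilde\alpha\sigma\le\frac12$. By (2.2), (2.3) and $d_x^Td_s=0$,

$$\|v_+\|^2=\|v\|^2-\tilde\alpha\,v^T\nabla\Psi(v)\ge\|v\|^2-\tfrac12\|v\|,$$

so a default step lowers $\|v\|$ by at most $\frac12$. The first inner loop starts with $\|v\|=\beta\sqrt n$. It ends with $\|v\|\le\sqrt n+\sqrt{2\tau}$, because $\psi''\ge1$ implies $\|v-e\|\le\Phi(v)$. For fixed $q$, $\tau$, $\theta$ and $\epsilon$ it therefore takes $\Omega(\sqrt n)$ steps, whereas the bound without $\theta n/2$ would be $O(n^{1/4}\log^3n)$.

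**Other step sizes.** The proof of Theorem 4.1 applies to every step size in the interval $[\,q\Phi/(6L^2\sigma^2),\ \tilde\alpha\,]$. The left endpoint is explicit and does not require solving (2.4). The proof also applies to any strictly feasible step that lowers $\Psi$ at least as much as one of these, and in particular to an exact line search.

## References

[1] K. Amini and A. Haseli, "A new proximity function generating the best known iteration bounds for both large-update and small-update interior-point methods", *ANZIAM J.* **49** (2007) 259–270.

[2] Y. Q. Bai, M. El Ghami and C. Roos, "A new efficient large-update primal-dual interior-point method based on a finite barrier", *SIAM J. Optim.* **13** (2003) 766–782.

[3] Y. Q. Bai, M. El Ghami and C. Roos, "A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization", *SIAM J. Optim.* **15** (2004) 101–128.

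[4] A. Benhadid and K. Saoudi, "A new parameterized logarithmic kernel function for linear optimization with a double barrier term yielding the best known iteration bound", *Commun. Math.* **28** (2020) 27–41.

[5] S. Guerdouh, W. Chikouche, I. Touil and A. Yassine, "Complexity of primal-dual interior-point algorithm for linear programming based on a new class of kernel functions", *Kybernetika* **59** (2023) 827–860.

[6] J. Peng, C. Roos and T. Terlaky, "Self-regular functions and new search directions for linear and semidefinite optimization", *Math. Program.* **93** (2002) 129–171.

[7] C. Roos, T. Terlaky and J.-Ph. Vial, *Theory and algorithms for linear optimization: an interior point approach* (Wiley, Chichester, 1997).

[8] J. Zhang, T. He, S. Sra and A. Jadbabaie, "Why gradient clipping accelerates training: a theoretical justification for adaptivity", *International Conference on Learning Representations* (2020).
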